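\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Analysis of Sparse Representations Using Block-Incoherent Dictionaries: A Convex Formula for the $l_1$-Recovery Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact recovery of a sparse vector $\vm x$ from $\vm y=\vm D\vm x$ by $l_1$-minimization is studied for dictionaries $\vm D=[\vm D_1\;\cdots\;\vm D_T]$ whose blocks carry different signal densities. The critical condition then depends on the dictionary and is in general not the Donoho--Tanner curve. We determine it for every dictionary, random or deterministic, that stays incoherent when its blocks are rescaled. Recovery succeeds or fails according to the sign of the minimum of one explicit convex function of $T$ variables, which sees the dictionary only through its leverage scores. The formula proves the replica prediction for $T\ge3$ orthogonal blocks, corrects it for $T=2$, and extends both to deterministic bases such as spikes and sines. It also shows that concentrating the signal on fewer bases always helps, that bi-orthogonal dictionaries are optimal among balanced two-block dictionaries in this class, and that the reach of weighted $l_1$-recovery is given by rank inequalities.
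\end{abstract}

\section{Introduction}

Sparse representations are used in compressive sampling, source separation, and the coding of audio and images. In each case one observes $\vm y=\vm D\vm x$, where the dictionary $\vm D\in\R^{M\times N}$ has $M<N$ and $\vm x$ has few non-zero entries. The usual estimate of $\vm x$ solves
\begin{equation}\label{eq:bp}
\min_{\tilde{\vm x}}\ \|\tilde{\vm x}\|_1\quad\text{s.t.}\quad \vm D\tilde{\vm x}=\vm y .
\end{equation}
In large systems this program passes abruptly from success to failure as the density $\rho$ of $\vm x$ grows. The basic question is how the position of that transition depends on $\vm D$.

Much is known about when it does not depend on $\vm D$. For Gaussian and rotationally invariant matrices, recovery holds when $\alpha=M/N$ exceeds the Donoho--Tanner threshold \cite{DT,KWT,ALMT}
\begin{equation}\label{eq:psi}
\psi(\rho)=\inf_{v>0}\frac{\Delta_\rho(v)}{v},\qquad
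\Delta_\rho(v)=\rho(1+v)+(1-\rho)\,\E(\sqrt v\,|Z|-1)_+^2 ,
\end{equation}
where $Z$ is standard Gaussian. The same threshold holds for matrices with independent entries \cite{BLM}, and it was observed for deterministic frames in \cite{MJGD}. For nearly deterministic and deterministic matrices, universality was proved for iterative algorithms and regularized regression \cite{DLS,DSL,GJKP}. Chen et al.\ \cite{Chen} recently reached exact recovery. They obtain the threshold \eqref{eq:psi} for a uniformly random support when the row-space projector is close to $\alpha\vm I$ in the column $l_4$-norm.

Much less is known outside this universal regime. Using the non-rigorous replica method, Vehkaper\"a et al.\ \cite{V12} found that a concatenation of two Haar orthogonal matrices outperforms a Gaussian dictionary when the two blocks have unequal densities. The calculation was carried to $T$ blocks in \cite{KVC}. Conic geometry gives sharp results for Haar blocks when the decoder knows the norms of the components, which essentially amounts to optimally tuned weights \cite{ALMT,MT}. These results do not cover the untuned program \eqref{eq:bp}, and they need random rotations.

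We consider the general \emph{block setup}
\begin{equation}\label{eq:model}
\vm y=\vm D_1\vm x_1+\cdots+\vm D_T\vm x_T ,
\end{equation}
where block $t$ holds a fraction $n_t$ of the columns and has density $\rho_t$. Let $\lambda_t(\vm\gamma)$ be the mean leverage score in block $t$ after each $\vm D_s$ is multiplied by $\sqrt{\gamma_s}$, and put
\begin{equation}\label{eq:Gintro}
G(\vm\gamma)=\sum_{t=1}^T n_t\gamma_t\,\frac{1-\lambda_t(\vm\gamma)}{\lambda_t(\vm\gamma)}\,
\max_{v\ge0}\big\{\lambda_t(\vm\gamma)\,v-\Delta_{\rho_t}(v)\big\}.
\end{equation}
The main result is that $G$ is convex and that, under an incoherence condition, \emph{the sign of its infimum over the simplex decides exact $l_1$-recovery}. The dictionary may be deterministic. It need not be a tight frame or have equal leverage scores. The case $T=1$ is the Donoho--Tanner law and contains the real threshold of \cite{Chen}.

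The proof builds dual certificates and descent directions by a message passing iteration, as in \cite{BLM,Chen}. The iteration is of the divergence-free type of \cite{MaPing,DLS}, and its convergence is studied in the manner of \cite{Bolt}. Upgrading an approximate certificate at a slightly larger density is also the plan of \cite{Chen}. The new ingredients are the functional \eqref{eq:Gintro}, a variational argument that adapts the iteration to an arbitrary dictionary, and a coordinatewise state evolution for deterministic block matrices.

\section{Problem Setting}

The number $T$ is fixed and $N\to\infty$. Block $t$ has $N_t$ columns, $N_t/N\to n_t>0$, and $\vm D$ has full row rank. The signs of the entries of $\vm x$ are independent of each other and of $\vm D$. In block $t$ they equal $0,+1,-1$ with probabilities $1-\rho_t,\rho_t/2,\rho_t/2$, where $0\le\rho_t<1$. The magnitudes are arbitrary.

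Let $K_j=\{\operatorname{sgn}x_j\}$ if $x_j\ne0$ and $K_j=[-1,1]$ otherwise. Write $\langle K,z\rangle=\max_{w\in K}wz$. The derivative of $\|\cdot\|_1$ at $\vm x$ in the direction $\vm z$ is $\sum_j\langle K_j,z_j\rangle$. Hence $\vm x$ is the unique solution of \eqref{eq:bp} if and only if
\begin{equation}\label{eq:nsp}
\sum_j\langle K_j,z_j\rangle>0\quad\text{for all }\vm z\in\ker\vm D\setminus\{\vm0\}.
\end{equation}
It is not a solution at all if the sum is negative for some $\vm z\in\ker\vm D$.

Let $\vm\Pi_t$ be the coordinate projector onto block $t$. Matrices $\sum_tc_t\vm\Pi_t$ are called \emph{block-constant} and are identified with vectors in $\R^T$. For $\vm\gamma\in(0,\infty)^T$ and $\vm\Gamma=\sum_t\gamma_t\vm\Pi_t$, define
\[
\vm P(\vm\gamma)=\vm\Gamma^{1/2}\vm D^\trans(\vm D\vm\Gamma\vm D^\trans)^{-1}\vm D\vm\Gamma^{1/2},\qquad
\lambda^N_t(\vm\gamma)=N_t^{-1}\tr\big(\vm\Pi_t\vm P(\vm\gamma)\big).
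\]
The diagonal entries of the projector $\vm P$ are the leverage scores. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\max}$ for the largest modulus of an entry. A sequence is \emph{negligible} if it is $O((\log N)^{-c})$ for every $c$.

\begin{definition}
A sequence of dictionaries is \emph{block-incoherent} if
\begin{enumerate}
\item[(i)] $\lambda_t^N(\vm\gamma)\to\lambda_t(\vm\gamma)\in(0,1)$ for all $t$ and $\vm\gamma$;
\item[(ii)] $\|\vm P(\vm\gamma)-\sum_t\lambda_t^N(\vm\gamma)\vm\Pi_t\|_{\max}$ is negligible, uniformly on compact subsets of $(0,\infty)^T$.
\end{enumerate}
\end{definition}

Then $M/N\to\alpha=\sum_tn_t\lambda_t(\vm\gamma)$. The limits in (i) always exist along a subsequence, so (i) only rules out degenerate blocks. Condition (ii) holds in two large families.

\begin{example}\label{ex:haar}
Let $\vm D=[\vm A_1\vm O_1\;\cdots\;\vm A_T\vm O_T]$ with \emph{arbitrary} $\vm A_t$ and independent Haar orthogonal $\vm O_t$. Then $\vm P(\vm\gamma)$ is a fixed projector conjugated by $\operatorname{diag}(\vm O_1,\dots,\vm O_T)$. Each entry is a Lipschitz function of at most two Haar columns, and $\E\vm P=\sum_t\lambda_t^N\vm\Pi_t$. Concentration of measure and a net in $\vm\gamma$, which is justified by \eqref{eq:dP} below, give (ii) almost surely with the rate $\sqrt{\log N/N}$. This family contains the ensembles of \cite{KWT,V12,KVC} and the Gaussian matrices with a block variance profile, including spatially coupled ones.
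\end{example}

\begin{example}\label{ex:det}
Let $\vm U_1,\dots,\vm U_T$ be deterministic orthogonal matrices with $\|\vm U_s^\trans\vm U_t\|_{\max}$ negligible for $s\ne t$. Let $\vm C$ be any fixed matrix of full row rank with $T$ columns, and put $\vm D=(\vm C\otimes\vm I)\operatorname{diag}(\vm U_1,\dots,\vm U_T)$. The $(s,t)$ block of $\vm P$ is $P^C_{st}\vm U_s^\trans\vm U_t$, where $\vm P^C$ is the corresponding projector for $\vm C$. So (ii) holds and $\lambda_t=P^C_{tt}$. The choice $\vm C=[1\;\cdots\;1]$ is a union of bases, with $\lambda_t=\gamma_t/\sum_s\gamma_s$.
\end{example}

\section{Analysis}

From now on $\vm D$ is deterministic and block-incoherent. Random dictionaries are handled by conditioning.

\subsection{Recovery Margin}

The proof perturbs the law of the intervals $K_j$, so we work with a slightly larger class. A random interval $K\subset[-2,2]$ is \emph{admissible} if $K$ and $-K$ have the same law, every realization is a point or an interval $[-r,r]$ with $r>0$, and the second case has positive probability. Let $[x]_K$ be the point of $K$ nearest to $x$. With $Z$ independent of $K$ and $0<\lambda<1$, set
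\begin{equation}\label{eq:f}
\Delta(v)=\E\big(\sqrt vZ-[\sqrt vZ]_K\big)^2,\qquad
f(\lambda)=(1-\lambda)\max_{v\ge0}\{\lambda v-\Delta(v)\}.
\end{equation}
For the intervals of a signal of density $\rho$ we have $\Delta=\Delta_\rho$. We then write $f=f_\rho$, and $f_\rho(\lambda)$ has the sign of $\lambda-\psi(\rho)$.

\begin{lemma}\label{lem:scalar}
The maximum in \eqref{eq:f} is attained at a unique $v=\sigma^2$, and $\Prob(\sigma Z\notin K)=\lambda$ if $\sigma>0$. Put
\[
W=[\sigma Z]_K,\quad m=\E ZW=(1-\lambda)\sigma,\quad q=\E W^2,\quad V=q-m^2=\E(W-mZ)^2 .
\]
Then $f$ is convex and continuously differentiable, $f'(\lambda)=q$, and
\begin{equation}\label{eq:fvar}
f(\lambda)=\max_{W'\in K}\big\{(\E ZW')^2-(1-\lambda)\E W'^2\big\}=m^2-(1-\lambda)q=\lambda q-V ,
\end{equation}
where $W'$ ranges over random variables with values in $K$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\Delta'(v)=\Prob(\sqrt vZ\notin K)$ and $\E Z[\sigma Z]_K=\sigma\Prob(\sigma Z\in K)$. Since $\Delta'$ increases strictly to one, the maximizer is unique and $f$ is $C^1$. To obtain \eqref{eq:fvar}, write $(\E ZW')^2=\max_{s\in\R}\{2(1-\lambda)s\,\E ZW'-(1-\lambda)^2s^2\}$ and use $\max_{W'}\E(2sZW'-W'^2)=s^2-\Delta(s^2)$. Thus $f$ is a maximum of affine functions, and the one that touches it at $\lambda$ has slope $q$.
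\end{proof}

We turn to the dictionary. Direct differentiation gives
\begin{equation}\label{eq:dP}
\gamma_t\,\partial_t\vm P=\tfrac12(\vm\Pi_t\vm P+\vm P\vm\Pi_t)-\vm P\vm\Pi_t\vm P,\qquad\partial_t=\partial/\partial\gamma_t .
\end{equation}
Every derivative of $\vm P$ in $\log\vm\gamma$ is therefore bounded in operator norm, uniformly in $N$ and $\vm\gamma$. So the derivatives of $\lambda^N$ converge too. With $p_{st}=\lim N_s^{-1}\tr(\vm\Pi_s\vm P\vm\Pi_t\vm P)$,
\begin{equation}\label{eq:dl}
\gamma_t\partial_t\lambda_s=\delta_{st}\lambda_s-p_{st},\quad
n_sp_{st}=n_tp_{ts},\quad \sum_tp_{st}=\lambda_s,\quad p_{st}\ge\delta_{st}\lambda_s^2 .
\end{equation}
Define
\[
a_t=\frac{\gamma_t}{\lambda_t},\qquad b_t=a_t-\gamma_t,\qquad
B_{st}=\frac{\gamma_tp_{st}}{\gamma_s\lambda_t^2},\qquad\vm S=\vm B-\vm I,\qquad\pi_t=n_t\gamma_t .
\]
By \eqref{eq:dl}, the $T\times T$ matrix $\vm S$ is non-negative and has no zero row, and
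\begin{equation}\label{eq:B}
n_t\,\partial_sa_t=n_sB_{st},\qquad\sum_s\pi_sB_{st}=\pi_t/\lambda_t .
\end{equation}
Thus $a_t$ is non-decreasing in $\vm\gamma$. It is homogeneous of degree one, so
\begin{equation}\label{eq:abound}
\gamma_t\le a_t(\vm\gamma)\le\|\vm\gamma\|_\infty/\lambda_t(\vm1).
\end{equation}
It is also concave, because $\gamma_t/\lambda_t^N=N_t\min\{\tr(\vm Y^\trans\vm D\vm\Gamma\vm D^\trans\vm Y):\tr(\vm Y^\trans\vm D_t)=1\}$ is a minimum of linear functions of $\vm\gamma$.

Given an admissible law in each block, with function $f_t$, define $G$ and the \emph{recovery margin} $\kappa$ by
\begin{equation}\label{eq:G}
G(\vm\gamma)=\sum_tn_t\,a_t(\vm\gamma)f_t(\lambda_t(\vm\gamma)),\qquad
\kappa=\inf\Big\{G(\vm\gamma):\vm\gamma>0,\ \sum_t\gamma_t=1\Big\}.
\end{equation}
For $f_t=f_{\rho_t}$ this is \eqref{eq:Gintro}. By \eqref{eq:fvar},
\begin{equation}\label{eq:term}
a_tf_t(\lambda_t)=\max_{W'}\Big\{\gamma_t(\E ZW')^2-b_t(\vm\gamma)\big[\E W'^2-(\E ZW')^2\big]\Big\}\le4\gamma_t .
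\end{equation}
The bracket is non-negative and $b_t$ is concave. Hence \emph{each term of $G$ is convex} and homogeneous of degree one.

The margin is continuous in the laws. Indeed, if two random intervals can be coupled at mean square Hausdorff distance $\epsilon^2$, then \eqref{eq:fvar} shows that their functions $f$ differ uniformly by $O(\epsilon)$. The factors $a_t$ are bounded on the simplex by \eqref{eq:abound}.

\subsection{Extremization}

Let $\sigma_t,m_t,q_t,V_t$ be the quantities of Lemma~\ref{lem:scalar} at $\lambda_t(\vm\gamma)$. The partial derivatives of $af(\gamma/a)$ in $\gamma$ and $a$ are $q$ and $-V$. So \eqref{eq:B} gives
\begin{equation}\label{eq:grad}
\partial_sG=n_s\Big(q_s-\sum_tB_{st}V_t\Big).
\end{equation}
A positive margin lets us solve the fixed point equations of the iteration used in the proof.

\begin{lemma}\label{lem:saddle}
If $\kappa>0$, there is $\vm\gamma\in(0,\infty)^T$ such that for all $s$,
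\begin{equation}\label{eq:fixed}
y_s:=m_s^2-a_s^{-2}=\sum_tS_{st}(V_t+a_t^{-2})>0 .
\end{equation}
Moreover $0\le G(\vm\gamma)\le6$ and $\|\vm\gamma\|_\infty\ge c\kappa^{-1/2}$, where $c>0$ depends only on the dictionary.
\end{lemma}

\begin{proof}
For $0<\epsilon\le1$, minimize $G+\sum_tn_t/a_t+\epsilon\sum_tn_t/\gamma_t$ over $(0,\infty)^T$. A minimizer exists since $G\ge\kappa\|\vm\gamma\|_1$. Comparison with $\vm\gamma=\vm1$ shows that the minimum is at most $6$. By \eqref{eq:B} and \eqref{eq:grad}, stationarity reads
\[
q_s=\sum_tB_{st}(V_t+a_t^{-2})+\epsilon\gamma_s^{-2}.
\]
In particular $\sigma_s\ge m_s\ge1/a_s$.

The minimizers stay in a compact set as $\epsilon\to0$. First, $\|\vm\gamma\|_1\le6/\kappa$, so $a_s$ is bounded above by \eqref{eq:abound}. Hence $\sigma_s$ and $\lambda_s\ge\Prob(\sigma_s|Z|>2)$ are bounded below. Since $a_s\ge n_s/6$, so is $\gamma_s=a_s\lambda_s$. Any limit point satisfies \eqref{eq:fixed} and $0\le G\le6$.

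At that point $\partial_sG=n_s\sum_tB_{st}a_t^{-2}\ge n_s/a_s^2$. Convexity and homogeneity give $G(\vm\gamma')\ge\nabla G(\vm\gamma)^\trans\vm\gamma'$ for all $\vm\gamma'$. Thus $\kappa\ge\min_sn_s/a_s^2$, and \eqref{eq:abound} gives the last claim.
\end{proof}

Appendix~\ref{app:main} runs an iteration at this $\vm\gamma$. It yields a vector in the row space of $\vm D$ that certifies recovery. It also yields a vector in $\ker\vm D$, which grows as $\kappa\downarrow0$ and is a descent direction for signals beyond the transition. The outcome is the following.

\begin{mainresult}
Let $\vm D$ be block-incoherent and let $\vm x$ have block densities $\rho_1,\dots,\rho_T$ and random signs. Let $\kappa$ be the infimum of the convex function \eqref{eq:Gintro} over $\{\vm\gamma>0:\sum_t\gamma_t=1\}$.
\begin{enumerate}
\item If $\kappa>0$, then with probability tending to one $\vm x$ is the unique solution of \eqref{eq:bp}.
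\item If $\kappa<0$, then with probability tending to one $\vm x$ is not a solution of \eqref{eq:bp}.
\end{enumerate}
Both statements hold simultaneously for all magnitudes of the non-zero entries.
\end{mainresult}

\begin{remark}
The undecided set $\kappa=0$ is only the critical surface. By \eqref{eq:psi}, $-\partial f_\rho/\partial\rho\ge(1-\lambda)\E\max(1,\sigma|Z|)$, and $1-\lambda\ge(1-\rho)\Prob(\sigma|Z|\le1)$. Hence $-\partial f_\rho/\partial\rho\ge c(1-\rho)$ for an absolute $c>0$. Since $a_t\ge\gamma_t$, the margin decreases strictly when all densities increase.
\end{remark}

\subsection{Weights and Orthogonal Blocks}

Suppose first that the decoder may minimize $\sum_t\omega_t\|\vm x_t\|_1$ with positive weights. For $A\subset\{1,\dots,T\}$, let
\[
r(A)=\sup_{\vm\gamma}\sum_{t\in A}n_t\lambda_t(\vm\gamma).
\]
This is the asymptotic effective rank of the blocks in $A$, divided by $N$. Both corollaries below are proved in Appendix~\ref{app:cor}.

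\begin{corollary}\label{cor:rank}
If $\sum_{t\in A}n_t\psi(\rho_t)<r(A)$ for every non-empty $A$, then some fixed weights give exact recovery with probability tending to one. If $\sum_{t\in A}n_t\psi(\rho_t)>r(A)$ for some $A$, then every fixed choice of weights fails with probability tending to one.
\end{corollary}

After optimal weighting, only the ranks of the dictionary matter. The single inequality $\sum_tn_t\psi(\rho_t)<\alpha$ is the known condition for Gaussian matrices \cite{OKH} and for constrained demixing with Haar blocks \cite{MT}. In particular, no block-incoherent dictionary beats \eqref{eq:psi} at uniform density, as was suggested for spatial coupling in \cite{DJM}.

We now return to the unweighted program.

\begin{corollary}\label{cor:bases}
Let $\vm D$ be a union of $T\ge2$ orthonormal bases with negligible mutual coherence.
\begin{enumerate}
\item[(a)] The margin is $\kappa(\vm\rho)=T^{-1}\inf\{\sum_tf_{\rho_t}(\lambda_t):\lambda_t>0,\ \sum_t\lambda_t=1\}$. For equal densities it has the sign of $1/T-\psi(\rho)$.
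\item[(b)] If $\kappa(\vm\rho)\ge0$, and $\vm\rho'$ majorizes $\vm\rho$ and is not a permutation of it, then $\kappa(\vm\rho')>0$. So every non-uniform profile has a strictly higher critical overall density than the Gaussian one.
\item[(c)] Let $T=2$ and $\kappa(\vm\rho)<0$. Then the margin at $\vm\rho$ is negative for every block-incoherent dictionary with $n_1=n_2$ and $\lambda_1(\vm1)=\lambda_2(\vm1)=1/2$.
\end{enumerate}
\end{corollary}

The condition on $\lambda_t(\vm1)$ in (c) holds for every $M\times2M$ unit-norm tight frame. Among the block-incoherent ones with two equal blocks, the bi-orthogonal dictionary is thus optimal for all density profiles at once.

\subsection{Numerical Examples}

For a union of bases, the critical surface is given by
\begin{equation}\label{eq:crit}
\sum_t\lambda_t=1,\qquad q_1=\dots=q_T=\sum_tV_t ,
\end{equation}
where $q_t=(1-2\lambda_t)\sigma_t^2+\Delta_{\rho_t}(\sigma_t^2)$. For $T\ge3$, inverting the rank-one update in \cite[eq.~(40)]{KVC} turns the replica equations (40)--(42) of that paper into \eqref{eq:crit}, with $R_t=\lambda_t$ and $\hat\chi_t=\sigma_t^2$. Those equations are therefore correct.

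For $T=2$, the calculations in \cite{V12,KVC} fix $\lambda_1=\lambda_2=1/2$. Eliminating their Lagrange multiplier leaves $f_{\rho_1}(1/2)+f_{\rho_2}(1/2)=0$, which is the condition $G(1,1)=0$. If $\rho_1\ne\rho_2$, then $q_1\ne q_2$ at this point, by \eqref{eq:qmono} below. The point is then not the minimizer, so the replica curve lies strictly inside the failure region.

The gap is small. For $\rho_1=0$, solving \eqref{eq:crit} numerically gives $\lambda_1\approx0.477$ and the overall density $\rho_2/2\approx0.2263$. The replica value is $0.2267$ and the Gaussian value is $0.1928$. The same corrected threshold holds for Haar bases, for spikes and real sinusoids, and for the identity--Hadamard pair.

\section{Conclusions and Discussion}

For block-incoherent dictionaries, the dependence of the $l_1$-recovery limit on the dictionary reduces to the leverage map $\vm\gamma\mapsto\vm\lambda(\vm\gamma)$ and one convex minimization. Gaussian universality and the advantage of orthogonal blocks both follow from this formula. The analysis needs a fixed number of blocks and real signals with random signs. It does not describe the critical window. Dictionaries with strongly correlated columns violate (ii) and are outside its scope.

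\appendices

\section{Recovery and Failure}\label{app:main}

A deterministic sequence of $N\times N$ matrices is \emph{flat} if its operator norm is bounded and its largest entry is negligible. We use Pisier's inequality \cite{Pisier}: for independent standard Gaussian vectors $\vm\xi,\vm g$, a Lipschitz map $\vm r$ and a convex function $\phi$,
\begin{equation}\label{eq:pisier}
\E\,\phi\big(\vm r(\vm\xi)-\E\vm r\big)\le\E\,\phi\big(\tfrac\pi2\nabla\vm r(\vm\xi)\,\vm g\big).
\end{equation}

\subsection{The Iteration}

Take admissible laws with positive margin, and $\vm\gamma$ from Lemma~\ref{lem:saddle}. Let $\vm L=\sum_t\lambda_t^N\vm\Pi_t$ and
\[
\vm J=\vm\Gamma^{-1/2}\vm P\vm\Gamma^{1/2}\vm L^{-1}-\vm I .
\]
By (ii), $\vm J$ is flat. The range of $\vm I+\vm J$ is the row space of $\vm D$.

Approximate the left side of \eqref{eq:dP} by a difference quotient in $\log\gamma_t$, with step equal to the square root of the bound in (ii). Since second derivatives are bounded, this shows that $\vm P\vm\Pi_t\vm P$ is block-constant up to a flat matrix. Consequently
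\begin{equation}\label{eq:JJ}
\vm J\vm\Pi_t\vm J^\trans=\sum_sS^N_{st}\vm\Pi_s+\text{flat},\qquad\vm S^N\to\vm S .
\end{equation}

The laws we use are realized as $K_t(g)$ with $g$ standard Gaussian. Here $K_t(-g)=-K_t(g)$, and the endpoints are Lipschitz in $g$ apart from finitely many jumps. For a standard Gaussian $\xi=(g,\zeta,\zeta')\in\R^3$, put
\[
X_t(h,\xi)=\frac{h+\zeta/a_t}{1-\lambda_t},\qquad F_t(h,\xi)=[X_t(h,\xi)]_{K_t(g)}-h .
\]
If $h\sim\mathcal N(0,y_t)$ is independent of $\xi$, then $X_t=\sigma_tZ$ with $Z$ standard Gaussian. In this case $F_t=(W-m_tZ)+\zeta/a_t$ is a sum of two uncorrelated terms, and $\partial_hF_t=1\{X_t\in K_t\}/(1-\lambda_t)-1$. Hence
\begin{equation}\label{eq:mom}
\E F_t^2=V_t+a_t^{-2},\qquad\E\,\partial_hF_t=0,\qquad\E(\partial_hF_t)^2=\frac{\lambda_t}{1-\lambda_t}.
\end{equation}

Let $F_t^\delta$ be the convolution of $F_t$, in all its variables, with a centered Gaussian of variance $\delta$. Take independent copies $\xi_j$ of $\xi$. For $j$ in block $t$, iterate
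\begin{equation}\label{eq:iter}
u_j^0=(V_t+a_t^{-2})^{1/2}\zeta_j',\qquad\vm h^{k+1}=\vm J\vm u^k,\qquad
u_j^k=F_t^\delta(h_j^k,\xi_j)-\beta_t^kh_j^k\quad(k\ge1),
\end{equation}
where $\beta_t^k$ is the block average of $\E\,\partial_hF_t^\delta(h_j^k,\xi_j)$.

By Lemma~\ref{lem:se} in Appendix~\ref{app:se}, the $h_j^k$ have jointly Gaussian limits as $N\to\infty$. Let then $\delta\to0$. Dominated convergence, \eqref{eq:fixed} and \eqref{eq:mom} show by induction on $k$ that $\beta_t^k\to0$, that the limits $H_t^k$ have variance $y_t$ for all $k\ge1$, and that $d_t^k=\E(H_t^{k+1}-H_t^k)^2$ satisfies
\[
d_s^{k+1}=\sum_tS_{st}\,\E\big(F_t(H_t^{k+1},\xi)-F_t(H_t^k,\xi)\big)^2 .
\]
Regard the last expectation as a function of $d=d_t^k\in[0,4y_t]$. It vanishes at $d=0$. By Gaussian interpolation its derivative is
\[
\E\big[\partial_hF_t(H_t^{k+1},\xi)\,\partial_hF_t(H_t^k,\xi)\big]
=\frac{\lambda_t}{1-\lambda_t}-\frac{\Prob(\text{exactly one of }X,X'\text{ is in }K_t)}{2(1-\lambda_t)^2}.
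\]
Here $X,X'$ are Gaussian with variance $\sigma_t^2$ and correlation $1-d/(2m_t^2)$, which is bounded away from $-1$. So the probability is at least $c\sqrt d$. By \eqref{eq:B}, $\sum_s\pi_sS_{st}=\pi_t(1-\lambda_t)/\lambda_t$. Therefore $\bar d_k=\sum_t\pi_td_t^k$ obeys $\bar d_{k+1}\le\bar d_k-c'\bar d_k^{3/2}$, which gives
\begin{equation}\label{eq:rate}
d_t^k=O(k^{-2}).
\end{equation}

\subsection{Removing the Residual}

Let $\|\vm r\|_*$ be the $l_\infty$-distance from $\vm r$ to the row space of $\vm D$. This is a seminorm, and $\|\vm u\|_*=\|\vm J\vm u\|_*$ for every $\vm u$.

\begin{lemma}\label{lem:round}
Fix $L,\tau>0$ and $p\in(0,1]$. Let $\vm r\in\R^N$ be an odd $L$-Lipschitz function of a standard Gaussian vector, with $\max_j\Prob(|r_j|>\tau)\le p$ for large $N$. Then $\limsup_N\E\|\vm r\|_*\le2\tau+CLp^{1/4}$, where $C$ depends only on $\sup_N\|\vm J\|$.
\end{lemma}

\begin{proof}
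By scaling, take $L=1$. Let $C_0\ge\max(1,\|\vm J\|)$ and $\mu=\|\vm J\|_{\max}$. Let $\Omega(\epsilon)$ be the supremum of $\E\|\vm A\vm g\|_*$ over matrices with $\|\vm A\|\le1$ whose $N$ rows have norm at most $\epsilon$.

Let $\vm u$ be the soft thresholding of $\vm r$ at level $2\tau$. Then $\E\vm u=\vm0$ and $\|\vm r\|_*\le2\tau+\|\vm J\vm u\|_*$. Choose a $1/\tau$-Lipschitz function $\chi$ with $1\{|x|\ge2\tau\}\le\chi(x)\le1\{|x|>\tau\}$. The matrix $\vm J\nabla\vm u$ has norm at most $C_0$, and its $i$th row has norm at most
\[
Y_i=\Big(\sum_jJ_{ij}^2\chi(r_j)^2\Big)^{1/2}.
\]
The variable $Y_i$ is $\mu/\tau$-Lipschitz and has mean at most $C_0\sqrt p$. By Gaussian concentration, $\max_iY_i\le C_0\sqrt p+3\mu\sqrt{\log N}/\tau$ outside an event of probability $N^{-3}$. Now \eqref{eq:pisier} gives, for all $N$ larger than a function of $C_0$,
\begin{equation}\label{eq:rec}
\E\|\vm r\|_*\le2\tau+2C_0\,\Omega\big(\sqrt p+3\mu\sqrt{\log N}/\tau\big)+1/N .
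\end{equation}

This bound holds for all $\tau$ and $p$. Apply it to $\vm r=\vm A\vm g$ with $\tau=\sqrt\epsilon$ and $p=2\e^{-1/(2\epsilon)}$. As $\mu$ is negligible, there is a constant $\epsilon_0\le(8C_0)^{-2}$ such that, for large $N$,
\[
\Omega(\epsilon)\le3\sqrt\epsilon+2C_0\,\Omega(\epsilon^2)\qquad\text{for }1/\log N\le\epsilon\le\epsilon_0 .
\]
For $\epsilon\le1/\log N$ we have directly $\Omega(\epsilon)\le\epsilon\sqrt{2\log2N}\le4\sqrt\epsilon$. Induction on the number of squarings needed to reach this range gives $\Omega(\epsilon)\le4\sqrt\epsilon$ for all $\epsilon\le\epsilon_0$. Scaling $\vm A$ extends this to $\Omega(\epsilon)\le C\sqrt\epsilon$ for all $\epsilon$. Substituting in \eqref{eq:rec} proves the lemma.
\end{proof}

\subsection{Positive Margin Implies Recovery}

Fix a small $\eta>0$ and define $K_t'(g)$ with Lipschitz endpoints as follows. As $|g|$ grows, the interval first equals $[-1,1]$ and then shrinks symmetrically to $\{0\}$. This point moves to $\operatorname{sgn}g$ and rests there, and then moves to $2\operatorname{sgn}g$ and rests there. The two resting stages have probabilities $\rho_t$ and $3\eta$. The shrinking and moving stages have total probability $\eta$. These laws are admissible, and their margin is positive for small $\eta$ by continuity.

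Let $K_j'=K_t'(g_j)$ and $\mathcal Z=\{\vm z\in\ker\vm D:\|\vm z\|_1\le1\}$. We claim that
\begin{equation}\label{eq:comp}
\eta\,\Prob\big(\eqref{eq:nsp}\text{ fails}\big)
\le\E\max_{\vm z\in\mathcal Z}\sum_j\big(\eta|z_j|-\langle K_j,z_j\rangle\big)
\le\E\max_{\vm z\in\mathcal Z}\sum_j\big(-\langle K_j',z_j\rangle\big).
\end{equation}
The middle maximum is non-negative, and it is at least $\eta$ when \eqref{eq:nsp} fails. This gives the first inequality.

For the second we replace one summand at a time, as in the proof of the contraction principle \cite{LT}. Condition on the other summands and call their sum $A(\vm z)$. Let
\[
\phi(u,v)=\max_{\vm z\in\mathcal Z}\{A(\vm z)+u(z_j)_++v(-z_j)_+\}=\max\{\phi_+(u),\phi_-(v)\},
\]
where $\phi_\pm$ are the maxima over $\pm z_j\ge0$. All three functions are convex and non-decreasing. The summand $-\langle[w_1,w_2],z_j\rangle$ corresponds to $(u,v)=(-w_2,w_1)$. Subtract a constant so that $\phi(-1,-1)=0$, and put $\phi^*=\phi(2,2)\ge0$.

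Adding $\eta|z_j|$ shifts $(u,v)$ by $(\eta,\eta)$. At each of the three points that represent $K_j$, $\phi$ takes a value of at least $0$, and
\[
\phi(u+\eta,v+\eta)\le(1-\eta)\phi(u,v)+\eta\phi^*\le\phi(u,v)+\eta\phi^* .
\]
So the term $\eta|z_j|$ raises the expectation by at most $\eta\phi^*$.

Passing from $K_j$ to $K_j'$ moves probability away from $[-1,1]$, where $\phi=0$. Subintervals of $[-1,1]$ have $\phi\ge0$, and a symmetric pair of points has average at least $\phi(0,0)\ge0$. The pair $\pm2$ receives probability $3\eta$, so it suffices to show that its average is at least $\phi^*/3$. By symmetry assume $\phi^*=\phi_+(2)$, so that $\phi(2,-2)=\phi^*$. If $\phi_-(-1)=0$, then $\phi(-2,2)\ge0$. Otherwise $\phi_+(-1)=0$, and convexity gives $\phi(-2,2)\ge\phi_+(-2)\ge-\phi^*/3$. This proves \eqref{eq:comp}.

Run \eqref{eq:iter} with the laws $K_t'$, and let $W_j=[X_t(h_j^k,\xi_j)]_{K_j'}$. Since $W_j\in K_j'$, the last maximum in \eqref{eq:comp} is at most $\max_{\mathcal Z}(-\vm W^\trans\vm z)\le\|\vm W\|_*$. Put $r_j=h_j^{k+1}-(1+\beta_t^k)h_j^k$. The vector $\vm u^k+\vm h^{k+1}$ lies in the row space. As $F_t$ is now Lipschitz, this vector differs from $\vm W+\vm r$ by $O(\sqrt\delta)$ in each entry. Hence $\|\vm W\|_*\le\|\vm r\|_*+O(\sqrt\delta)$.

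The map $\vm\xi\mapsto\vm r$ is odd and $C_1^k$-Lipschitz, with $C_1$ independent of $N$, $k$ and $\delta$. By Lemma~\ref{lem:se} and \eqref{eq:rate}, $\max_j\Prob(|r_j|>\tau)\le3\e^{-c\tau^2k^2}$ for small $\delta$ and large $N$. Lemma~\ref{lem:round} and $\delta\to0$ give
\[
\eta\limsup_N\Prob\big(\eqref{eq:nsp}\text{ fails}\big)\le2\tau+C\,C_1^k\e^{-c\tau^2k^2/4}.
\]
Letting $k\to\infty$ and then $\tau\to0$ proves part 1) of the Main Result.

\subsection{Negative Margin Implies Failure}

For $\theta\in[0,1]$ let $R=2-\theta$. Keep each point interval $K_j$ independently with probability $\theta$, and replace all other $K_j$ by $[-R,R]$. Let $I$ be the set of replaced sites. Then
\[
\sum_j\langle K_j,z_j\rangle\le Y(\vm z):=\sum_{j\notin I}z_j\operatorname{sgn}x_j+\sum_{j\in I}|z_j| ,
\]
and it suffices to find $\vm z\in\ker\vm D$ with $Y(\vm z)<0$.

The margin $\kappa_\theta$ of the new laws is continuous in $\theta$, and $\kappa_1<0$. At $\theta=0$ every $f_t$ is positive and increasing. A block with the largest $\gamma_t$ has $\lambda_t\ge\lambda_t(\vm1)$ by \eqref{eq:abound}. Hence $\kappa_0>0$. Let $\theta_0<1$ be the first zero of $\kappa_\theta$, take $\theta<\theta_0$, and run \eqref{eq:iter} with these laws. The vector
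\[
\vm z=\vm\Gamma(\vm u^k+\vm h^{k+1}-\vm L^{-1}\vm u^k)=-\vm\Gamma^{1/2}(\vm I-\vm P)\vm\Gamma^{1/2}\vm L^{-1}\vm u^k
\]
lies in $\ker\vm D$. By Lemma~\ref{lem:se}, $Y(\vm z)/N$ converges in probability to a constant $Y_{k,\delta}$. As $N\to\infty$ and then $\delta\to0$, an entry of $\vm z$ in block $t$ tends in law, jointly with $\xi$, to
\[
b_t(\sigma_tZ-W)-\zeta+\gamma_t(H_t^{k+1}-H_t^k),\qquad W=[\sigma_tZ]_{K_t}.
\]
Define
\[
A_1=\sum_tn_tb_t(1-\theta\rho_t)\,\E(\sigma_t|Z|-R)_+,\qquad A_2=\sum_tn_tb_t\theta\rho_t .
\]
The first term of the limit contributes $A_1-A_2$ to $Y/N$. The function $Y$ is $1$-Lipschitz in the $l_1$-norm and $\E|\zeta|<1$. So \eqref{eq:rate} gives $Y_{k,\delta}\le A_1-A_2+1$ for large $k$ and small $\delta$.

By \eqref{eq:fvar}, $b_t\,\E[(\sigma_tZ-W)W]=b_t(\sigma_tm_t-q_t)=a_tf_t(\lambda_t)$. Summing over the blocks gives $RA_1-A_2=G(\vm\gamma)\in[0,6]$. Therefore
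\begin{equation}\label{eq:Y}
A_2\le2A_1,\qquad Y_{k,\delta}\le7-(1-\theta_0)A_1 .
\end{equation}

It remains to make $A_1$ large. Let $t$ have the largest $\gamma_t$. Since $b_t\ge\gamma_t(1-\lambda_t)$,
\[
3A_1\ge A_1+A_2\ge n_t\gamma_t(1-\rho_t)\,\Prob(\sigma_t|Z|\le R)\big[\theta\rho_t+(1-\rho_t)\E(\sigma_t|Z|-R)_+\big].
\]
Define $\bar\sigma$ by $\Prob(\bar\sigma|Z|>1)=\lambda_t(\vm1)/2$. If $\sigma_t\le\bar\sigma$, then $\lambda_t\ge\lambda_t(\vm1)$ forces $\theta\rho_t\ge\lambda_t(\vm1)/2$, and the probability in the display is at least $1/2$. If $\sigma_t>\bar\sigma$, then $\Prob(\sigma_t|Z|\le R)\,\E(\sigma_t|Z|-R)_+$ is bounded below, since it is positive and tends to $2R/\pi$ as $\sigma_t\to\infty$. In both cases Lemma~\ref{lem:saddle} gives $A_1\ge c\|\vm\gamma\|_\infty\ge c'\kappa_\theta^{-1/2}$, with $c'$ independent of $\theta$. For $\theta$ close to $\theta_0$, \eqref{eq:Y} then gives $Y_{k,\delta}<0$. This proves part 2).

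\section{State Evolution}\label{app:se}

\begin{lemma}\label{lem:se}
Let $\vm J$ be flat and satisfy \eqref{eq:JJ}. Let $\xi_j\in\R^d$ be independent standard Gaussian vectors. Let $F_t^k:\R^{1+d}\to\R$ be odd and smooth, with bounded derivatives of every order $\ge1$. Put $\vm h^0=\vm0$, $\vm h^{k+1}=\vm J\vm u^k$ and $u_j^k=F_t^k(h_j^k,\xi_j)-\beta_t^kh_j^k$, where $\beta_t^k$ is the block average of $\E\,\partial_hF_t^k(h_j^k,\xi_j)$.

For fixed $k$, the vector $(\xi_j,h_j^1,\dots,h_j^k)$ converges in law, uniformly over $j$ in block $t$, to a centered Gaussian vector $(\xi,H_t^1,\dots,H_t^k)$. The $H_t^l$ are independent of $\xi$ and, with $H_t^0=0$,
\begin{equation}\label{eq:se}
\E H_s^{l+1}H_s^{l'+1}=\sum_tS_{st}\,\E U_t^lU_t^{l'},\qquad
U_t^l=F_t^l(H_t^l,\xi)-H_t^l\,\E\,\partial_hF_t^l(H_t^l,\xi).
\end{equation}
If a function has linear growth and is continuous almost everywhere for the limit law, then its block average converges in probability to its expectation under that law.
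\end{lemma}

\begin{proof}
We use Stein kernels, in the spirit of \cite{Chat}. Let $\tilde{\vm\xi}$ be an independent copy of $\vm\xi$ and $\vm\xi^\tau=\tau\vm\xi+\sqrt{1-\tau^2}\,\tilde{\vm\xi}$. The Gaussian covariance identity and \eqref{eq:pisier} give
\begin{align}
\operatorname{Cov}(Y,Y')&=\int_0^1\E\,\nabla Y(\vm\xi)^\trans\nabla Y'(\vm\xi^\tau)\,\mathrm d\tau,\label{eq:cov}\\
\|Y-\E Y\|_{L^p}&\le C\sqrt p\,\big\|\,\|\nabla Y\|\,\big\|_{L^p}.\label{eq:poinc}
\end{align}
Polynomially many random variables are called negligible if their largest $L^{\log N}$ norm is negligible. The maximum of their moduli is then negligible too.

\emph{Definitions.} A \emph{system} is a finite family of iterations as in the lemma, driven by the same $\vm\xi$. We allow the functions $F_t^k$ to depend on $N$, with uniform bounds on the derivatives. A system and its evaluation at $\vm\xi^\tau$ together form a system driven by $(\vm\xi,\tilde{\vm\xi})$. Since $\tau$ may depend on $N$, estimates that hold for all systems are uniform in $\tau$.

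The \emph{$k$-state} at site $j$ consists of $\xi_j$ and all $h_j^l$ in the system with $l\le k$. Each component of the state is a vector $\vm\nu\in\R^N$ that is an odd and $O(1)$-Lipschitz function of $\vm\xi$.

A diagonal matrix is \emph{$k$-local} if its $j$th entry is a smooth function of the $k$-state at $j$. The function must be the same throughout each block, and bounded with all its derivatives uniformly in $N$. The matrix is even or odd if these functions are. It is \emph{centered} if it is even and its mean has negligible entries. A \emph{$k$-word} is a product
\[
\vm R=\vm J_0\vm\Phi_1\vm J_1\cdots\vm\Phi_m\vm J_m,\qquad m\ge0,
\]
of flat matrices $\vm J_i$ and centered $k$-local matrices $\vm\Phi_i$. Words are even in $\vm\xi$ and have bounded operator norm. We prove two statements for all systems by induction.
\begin{itemize}
\item[$(A_k)$] For test functions with bounded first and second derivatives, the law of the $k$-state at $j$ agrees up to a negligible error with a centered Gaussian law that depends only on $N$ and the block.
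\item[$(B_k)$] The entries of every $k$-word are negligible.
\end{itemize}
The statement $(A_0)$ is trivial.

\emph{Step 1: Jacobians.} Assume $(A_k)$. For an even $k$-local $\vm\Theta$, let $\bar{\vm\Theta}$ be the block average of $\E\vm\Theta$. Then $\vm\Theta-\bar{\vm\Theta}$ is centered, and \eqref{eq:JJ} gives
\begin{equation}\label{eq:peel}
\vm J\vm\Theta\vm J^\trans=\vm S^N\bar{\vm\Theta}+\text{flat}+\vm J(\vm\Theta-\bar{\vm\Theta})\vm J^\trans ,
\end{equation}
where $\vm S^N$ acts on block-constant matrices as on vectors in $\R^T$.

Let $l\le k$. By the chain rule, the Jacobian of $\vm u^l$ with respect to one of the $d$ components of $\vm\xi$ is a sum of \emph{chains}
\[
\vm U=\vm\Phi_1\vm J\vm\Phi_2\vm J\cdots\vm\Phi_a\vm J\vm\Theta,\qquad a\ge0 .
\]
Here $\vm\Theta$ is even and local, and the $\vm\Phi_i$ are centered by the choice of the $\beta_t^l$. The Jacobian of $\vm h^{l+1}$ is the sum of the corresponding $\vm J\vm U$.

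Write $\doteq$ for equality up to boundedly many terms $\vm\Theta\vm R\vm\Theta'$, where $\vm R$ is a $k$-word and $\vm\Theta,\vm\Theta'$ are even and $k$-local. For any two chains there is an even $k$-local $\vm\Lambda$ with
\begin{equation}\label{eq:chains}
\vm U\vm U'^\trans\doteq\vm\Lambda,\qquad\vm J\vm U\vm U'^\trans\vm J^\trans\doteq\vm S^N\bar{\vm\Lambda}.
\end{equation}
To see this, apply \eqref{eq:peel} to the middle factor $\vm\Theta\vm\Theta'$ whenever it stands between $\vm J$ and $\vm J^\trans$. The last two terms of \eqref{eq:peel} turn the whole product into a word, up to local factors at its ends. The first term merges with its diagonal neighbours into a new middle factor, and we repeat. If the chains have different lengths, one side runs out first. What remains is a word with local end factors, and we take $\vm\Lambda=\vm0$. If the lengths agree, both products pass through the same middle factors, and we let $\vm\Lambda$ be the last one. One more use of \eqref{eq:peel} gives the second relation.

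For two components $\vm\nu,\vm\nu'$ of the $(k+1)$-state, consider the $N\times N$ kernel
\begin{equation}\label{eq:kernel}
\vm C=\nabla\vm\nu(\vm\xi)\,\nabla\vm\nu'(\vm\xi^\tau)^\trans .
\end{equation}
By \eqref{eq:chains} for the enlarged system, $\vm C$ equals a deterministic block-constant matrix in the sense of $\doteq$. That matrix is zero if exactly one of $\vm\nu,\vm\nu'$ is a component of $\vm\xi$. If both are, then $\vm C$ is exactly $\vm I$ or $\vm0$.

\emph{Step 2: $(A_k)$ and, for $k\ge1$, $(B_{k-1})$ imply $(B_k)$.} We induct on the length $m$ of the word. The case $m=0$ is flatness.

Split $\vm R=\vm R'\vm\Phi_a\vm R''$, where $\vm R',\vm R''$ are shorter words. The derivative of $R_{il}$ in the $n$th entry of $\vm\Phi_a$ is $R'_{in}R''_{nl}$. As a vector indexed by $n$ it has norm at most $\|\vm R'\|_{\max}\|\vm R''\|$, which is negligible. The diagonal of $\vm\Phi_a$ is an $O(1)$-Lipschitz function of $\vm\xi$. So $R_{il}-\E R_{il}$ is negligible by \eqref{eq:poinc}.

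For the mean, write $\vm R=\vm J_0\vm\Phi_1\tilde{\vm R}$ and let $\vm w$ be the $i$th row of $\vm J_0$. Since $\vm\Phi_1$ is centered, $\E R_{il}$ differs negligibly from $\sum_jw_j\operatorname{Cov}(\tilde R_{jl},(\Phi_1)_{jj})$. By \eqref{eq:cov} and the chain rule, this is an integral over $\tau$ of boundedly many terms
\[
\E\sum_{j,n}w_j\Psi'_{jj}R'_{jn}\Psi_{nn}R''_{nl}C_{nj}=\E\sum_nv_n\Psi_{nn}R''_{nl},\qquad
v_n=\big(\vm C\operatorname{diag}(\vm w)\vm\Psi'\vm R'\big)_{nn}.
\]
Here $\tilde{\vm R}=\vm R'\vm\Phi_a\vm R''$, and $\vm C$ is a kernel \eqref{eq:kernel} of two components of the $k$-state. The matrix $\vm\Psi$ holds a first derivative of the function defining $\vm\Phi_a$. The matrix $\vm\Psi'$ holds a first derivative of the function defining $\vm\Phi_1$, evaluated at $\vm\xi^\tau$. Both are odd and local. By the Cauchy--Schwarz inequality it suffices to show that $\E\|\vm v\|^2$ is negligible.

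Decompose $\vm C$ by Step 1. Its diagonal part contributes $O(\|\vm R'\|_{\max})$ to $\|\vm v\|$. Every other part is $\vm\Theta\vm Q\vm\Theta'$ with a $(k-1)$-word $\vm Q$, and there are none if $k=0$. Drop the bounded factor $\vm\Theta$ and put $\vm E=\vm\Theta'\operatorname{diag}(\vm w)\vm\Psi'$. We are left with $v_n=(\vm Q\vm E\vm R')_{nn}$. This is an odd function of $(\vm\xi,\tilde{\vm\xi})$, so its mean is zero and $\E\|\vm v\|^2\le C\sum_n\E\|\nabla v_n\|^2$.

The derivative of $v_n$ in the $j$th entry of one of its local factors has one of the forms
\[
Q_{nj}w_jR'_{jn},\qquad(\vm Q_1)_{nj}(\vm Q_2\vm E\vm R')_{jn},\qquad(\vm Q\vm E\vm R_1)_{nj}(\vm R_2)_{jn},
\]
where $\vm Q=\vm Q_1\vm\Phi\vm Q_2$ or $\vm R'=\vm R_1\vm\Phi\vm R_2$. The matrices $\operatorname{diag}(\vm w)$ and $\vm E$ have bounded Frobenius norm. The sums of squares over $n$ and $j$ are therefore at most a constant times $\|\vm R'\|_{\max}^2$, $\|\vm Q_1\|_{\max}^2$ and $\|\vm R_2\|_{\max}^2$, respectively. These are negligible by $(B_{k-1})$ and the induction on $m$. This proves $(B_k)$.

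\emph{Step 3: $(A_k)$ and $(B_k)$ imply $(A_{k+1})$.} Let $Y\in\R^{d'}$ be the $(k+1)$-state at site $j$. Let $\vm\Sigma_j$ be the random $d'\times d'$ matrix whose entries are the integrals $\int_0^1C_{jj}\,\mathrm d\tau$, one for each pair of components. Since $\E Y=0$, \eqref{eq:cov} gives
\[
\E\,Y_a\phi(Y)=\sum_b\E\,(\Sigma_j)_{ba}\,\partial_b\phi(Y)
\]
for every $\phi$ with bounded gradient. In particular $\E\vm\Sigma_j=\operatorname{Cov}Y$.

By Step 1 and $(B_k)$, $\vm\Sigma_j$ differs negligibly from a deterministic matrix $\vm\Sigma$ that depends only on $N$ and the block. We may take $\vm\Sigma$ to be the block average of the covariances. Let $Y'\sim\mathcal N(0,\vm\Sigma)$ be independent of everything else. The last identity yields
\[
\frac{\mathrm d}{\mathrm ds}\E\,\phi\big(\sqrt sY+\sqrt{1-s}\,Y'\big)=\tfrac12\E\tr\big[(\vm\Sigma_j-\vm\Sigma)\nabla^2\phi\big],
\]
which is negligible. This proves $(A_{k+1})$ and completes the induction.

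\emph{Step 4: the limit.} By Step 1 and $(B_k)$, the covariance between $\xi_j$ and each $h_j^l$ is negligible. Take expectations of the diagonals in \eqref{eq:chains}, sum over the chains and integrate over $\tau$. By \eqref{eq:cov}, for $i$ in block $s$,
\[
\E h_i^{l+1}h_i^{l'+1}=\sum_tS^N_{st}\,\frac1{N_t}\sum_{j\text{ in block }t}\E u_j^lu_j^{l'}+o(1).
\]
All moments of the state are bounded by \eqref{eq:poinc}. So \eqref{eq:se} follows by induction on the depth.

Finally, the block average of a Lipschitz function of the state has variance $O(1/N)$ by \eqref{eq:poinc}. Approximation by Lipschitz functions in $L^1$ of the limit law gives the last claim.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The weighted program is \eqref{eq:bp} for the blocks $\vm D_t/\omega_t$. This dictionary is block-incoherent and has the same $r(A)$. Its functional at the point $(\omega_t^2\gamma_t)_t$ equals the convex function $G^\omega(\vm\gamma)=\sum_tn_t\omega_t^2a_tf_{\rho_t}(\lambda_t)$.

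We prescribe leverage scores by minimizing a log-determinant, as in \cite{Barthe}. Write $\gamma_t=\e^{\theta_t}$. By \eqref{eq:dl} there is a function $\Lambda(\vm\theta)$ with $\partial\Lambda/\partial\theta_t=n_t\lambda_t$. Also by \eqref{eq:dl}, $\sum_{t\in A}n_t\lambda_t$ is non-decreasing in $\gamma_s$ for $s\in A$ and non-increasing for $s\notin A$. It therefore tends to $r(A)$ as $\min_{s\in A}\theta_s-\max_{s\notin A}\theta_s\to\infty$. If $A$ contains all blocks, it is constant.

Suppose all the inequalities hold. Choose $\psi_t'>\psi(\rho_t)$ that still satisfy them. Minimize $\Lambda-\sum_tn_t\psi_t'\theta_t$ over $[0,R]^T$. At a minimizer, $\theta_t>0$ implies $\lambda_t\le\psi_t'$, and $\theta_t<R$ implies $\lambda_t\ge\psi_t'$. If some $\theta_t=R$, then the numbers $0,\theta_1,\dots,\theta_T$ leave a gap of length at least $R/T$. The set $A$ of indices above the gap has $\sum_An_t\lambda_t\le\sum_An_t\psi_t'<r(A)$, which is impossible for large $R$.

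So there is $\vm\gamma$ with $\lambda_t>\psi(\rho_t)$ for all $t$. By \eqref{eq:fvar} this means $V_t<\lambda_tq_t$. The non-negative matrix $\vm B'=\vm B\operatorname{diag}(V_t/q_t)$ then satisfies $\vm\pi^\trans\vm B'<\vm\pi^\trans$ by \eqref{eq:B}, so its spectral radius is below one. Define the weights by $(\omega_t^2q_t)_t=(\vm I-\vm B')^{-1}\vm1$. As in \eqref{eq:grad}, $\partial_sG^\omega(\vm\gamma)=n_s$. Convexity and homogeneity give a positive margin.

Suppose instead that the reverse inequality holds for $A$. The hypothesis is unchanged by weighting, so we may take $\vm\omega=\vm1$. Choose $\psi_t'=(1-\epsilon)\psi(\rho_t)$ with $\sum_An_t\psi_t'>r(A)$. Minimize the same function over $\theta_t\in[-R,0]$ for $t\in A$, with $\theta_t=-R$ for $t\notin A$. Blocks with $\theta_t>-R$ have $\lambda_t\le\psi_t'$ and contribute negative terms to $G$. Some $s\in A$ has $\lambda_s<\psi_s'$, which forces $\theta_s=0$. By \eqref{eq:term}, $G\le n_sf_{\rho_s}(\psi_s')+4\e^{-R}$. This is negative for large $R$.
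\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bases}]
(a) On the simplex, $\lambda_t=\gamma_t$ and $a_t=1$. For equal densities, convexity puts the minimum at $\lambda_t=1/T$.

(b) Extend $f_\rho$ continuously to $[0,1]$. Its slopes at the ends are $\rho$ and $1$. At a minimizer for $\vm\rho$ there is thus a multiplier $q<1$ with $q_t\ge q$ for all $t$, and $q_t=q$ when $\lambda_t>0$. By \eqref{eq:fvar}, $0\le T\kappa(\vm\rho)=q-\sum_tV_t$. Since $V_t=\E(W-m_tZ)^2\ge\rho_t$, we get $q\ge\sum_t\rho_t=\sum_t\rho_t'$. In particular $q_t=q$ also when $\lambda_t=0$, because then $q_t=\rho_t$.

For $0\le\rho\le q$, let $\mathcal H(\rho)$ be the value of $(\E Z[\sigma Z]_K)^2$ at density $\rho$, with $\sigma$ chosen so that $\E[\sigma Z]_K^2=q$. By \eqref{eq:fvar},
\[
T\kappa(\vm\rho)=\sum_t\mathcal H(\rho_t)-(T-1)q,\qquad T\kappa(\vm\rho')\ge\sum_t\mathcal H(\rho_t')-(T-1)q .
\]
By Karamata's inequality it suffices to show that $\mathcal H$ is strictly convex.

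Let $\tau=1/\sigma$, $p=\Prob(|Z|\le\tau)$, $s=\E(1-Z^2/\tau^2)_+$ and $\nu=\E[Z^2;|Z|\le\tau]$. Let $\varphi$ be the Gaussian density. Regard $h=p^2/\tau^2$ as a function of $s$. Then $\mathcal H(\rho)=(1-\rho)^2h(s)$ at $s=(1-q)/(1-\rho)$. From $\mathrm ds/\mathrm d\tau=2\nu/\tau^3$ and $\nu=p-2\tau\varphi(\tau)\ge\frac23\tau^3\varphi(\tau)$ we obtain $h'=-p$ and $h''=-\tau^3\varphi(\tau)/\nu\ge-3/2$. Since $0<s\le p$,
\[
\mathcal H''=2h-2sh'+s^2h''\ge2sp-\tfrac32s^2>0 .
\]

(c) Assume $\rho_1\le\rho_2$ and write $f_t=f_{\rho_t}$. Every dictionary in question has $\lambda_1+\lambda_2=1$ and $G(1,1)=f_1(1/2)+f_2(1/2)$. If $\rho_2\ge1/2$, this is negative, because $f_2(1/2)=-\rho_2/2\le-1/4$ and $f_1(1/2)\le f_0(1/2)=0.221\ldots$ So assume $\rho_2<1/2$.

For $\rho<\lambda$,
\begin{equation}\label{eq:qmono}
f_\rho'(\lambda)=q=\lambda+(1-\lambda)\,\E\big[\sigma^2Z^2\,\big|\,\sigma|Z|\le1\big].
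\end{equation}
At fixed $\lambda$ this is strictly decreasing in $\rho$, since $\sigma$ decreases with $\rho$ and the conditional expectation increases with $\sigma$. Hence $f_1(l)+f_2(1-l)$ attains its negative minimum at some $l\in(0,1/2]$, where $q_1=q_2$. The formula $q=\rho+(1-\rho)\E\min(\sigma^2Z^2,1)$ then gives $\sigma_1\ge\sigma_2$. Since $f/(1-\lambda)=(1-\lambda)\sigma^2-q$, we get $f_1(l)/(1-l)\ge f_2(1-l)/l$. Therefore $f_2(1-l)<0$.

Now consider the other dictionary along $\vm\gamma=(x,1)$ with $0<x\le1$. By \eqref{eq:dl}, $x\,\partial_1\lambda_1\le\lambda_1(1-\lambda_1)$. So $\lambda_1/\lambda_2\ge x$, that is, $a_1\le a_2$. If $\lambda_1=l$ for some $x$, then
\[
2G=a_1f_1(l)+a_2f_2(1-l)\le a_1\big(f_1(l)+f_2(1-l)\big)<0 .
\]
Otherwise $\lambda_2<1-l$ for all such $x$. Then \eqref{eq:term} gives $2G\le4x+f_2(1-l)$, which is negative for small $x$.
\end{proof}

\begin{thebibliography}{99}

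\bibitem{DT} D.~L. Donoho and J.~Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{KWT} Y.~Kabashima, T.~Wadayama, and T.~Tanaka, ``A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization,'' \emph{J. Stat. Mech.}, L09003, 2009.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.

\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.

\bibitem{MJGD} H.~Monajemi, S.~Jafarpour, M.~Gavish, Stat 330/CME 362 Collaboration, and D.~L. Donoho, ``Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices,'' \emph{Proc. Natl. Acad. Sci.}, vol.~110, 2013.

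\bibitem{DLS} R.~Dudeja, Y.~M. Lu, and S.~Sen, ``Universality of approximate message passing with semirandom matrices,'' \emph{Ann. Probab.}, vol.~51, 2023.

\bibitem{DSL} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{GJKP} N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti, ``Universality of first-order methods on random and deterministic matrices,'' arXiv:2604.11729.

\bibitem{Chen} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.

\bibitem{V12} M.~Vehkaper\"a, Y.~Kabashima, S.~Chatterjee, E.~Aurell, M.~Skoglund, and L.~Rasmussen, ``Analysis of sparse representations using bi-orthogonal dictionaries,'' arXiv:1204.4065.

\bibitem{KVC} Y.~Kabashima, M.~Vehkaper\"a, and S.~Chatterjee, ``Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices,'' arXiv:1208.4696.

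\bibitem{MT} M.~B. McCoy and J.~A. Tropp, ``The achievable performance of convex demixing,'' arXiv:1309.7478.

\bibitem{MaPing} J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.

\bibitem{Bolt} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.

\bibitem{OKH} S.~Oymak, M.~A. Khajehnejad, and B.~Hassibi, ``Recovery threshold for optimal weight $\ell_1$ minimization,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' arXiv:1112.0708.

\bibitem{Pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206. Springer, 1986.

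\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Chat} Sourav Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probab. Theory Related Fields}, vol.~143, 2009.

\bibitem{Barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\end{thebibliography}

\end{document}
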